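\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diam}{diam}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\title{A Sharp Communication Threshold for Resilient Recovery\\ of Large Fields on Tree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ agents measures a large field, each agent wants a few of its components, and an adversary corrupts up to $s$ scalar measurements. A fusion center can always recover the field if and only if $d>2s$, where the redundancy $d$ is the least number of measurements whose removal destroys observability. We determine how much of this resilience survives, in the worst case, when link traffic must stay small. We consider noiseless measurements on trees, where the agents that want a given component form a subtree. Each agent knows only its own measurement matrix, wants a bounded number of components, and shares at most $k$ of them with any neighbor. Fix $k$ and $s$, and let the field and the matrices consist of polynomially many $O(\log N)$-bit integers. If $d>2s$ and $d>(k+1)\lfloor s/2\rfloor$, a randomized algorithm recovers the field exactly with $O(\log N)$ bits per link. If only $d\geq(k+1)\lfloor s/2\rfloor>2s$ is guaranteed, we construct instances on which every algorithm sends $\Omega(N)$ bits over some link. The centralized limit is thus always attainable with logarithmic traffic for $k\leq3$, but not for any $k\geq4$.
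\end{abstract}

\section{Introduction}\label{sec:intro}
Power grids, road networks and robot teams monitor fields that are too large for one device to store. A device usually needs only the part of the field around it, and its links can carry little data. Some of its sensors may also have been tampered with. A recovery algorithm for such a system should resist attacks while keeping the traffic on each link far below the size of the field.

This paper studies whether these two requirements are compatible in the model of Chen, Kar and Moura~\cite{source}. There, each agent has an \emph{interest set} of field components, and neighbors compare estimates of the components they have in common. The guarantee in~\cite{source} rests on a spectral condition on the measurements that does not involve the interest sets. A fusion center needs less: it tolerates $s$ attacks whenever the redundancy $d$ exceeds $2s$~\cite{fawzi,shoukry}. We ask how far the spectral condition can be relaxed toward this limit, by any algorithm, without giving up small link traffic.

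We answer this question on tree networks with bounded interest sets, for noiseless integer data of polynomial size and agents that know only their own measurement matrices. The answer depends on the number $k$ of components that neighbors may share. Given $d>2s$, logarithmic traffic suffices when $d>(k+1)\lfloor s/2\rfloor$. With one unit less of guaranteed redundancy, the worst-case traffic is linear in the number of agents. For $k\geq3$, the number of attacks that redundancy alone lets us tolerate with small traffic is therefore about $2d/(k+1)$, compared with $d/2$ at a fusion center. If interest sets may be arbitrarily large, the threshold moves to $(k+2)\lfloor s/2\rfloor$. Our algorithm also has logarithmic traffic when the condition of~\cite{source} holds for every set of at most $s$ attacked measurements.

Prior work on resilient distributed estimation gives sufficient conditions for particular algorithms. Reference~\cite{safe} treats noisy measurement streams under the same spectral condition as~\cite{source}, and both build on the attack-free estimator of~\cite{cirfe}. Reference~\cite{sage} shows that the spectral approach reaches the centralized limit when the distinct measurement vectors are orthogonal. Convex estimators have been distributed over areas that share boundary variables~\cite{kekatos}, and~\cite{roy} proves convergence rates for a server-based $\ell_1$ method under a null space condition. Reference~\cite{mao} tracks a state under a sparse detectability condition alone, with every node using the global model to decode the whole state. In contrast, we prove a lower bound that holds for all algorithms with local model knowledge, and we match it.

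Existing work in communication complexity covers the detection and correction of errors in a publicly known code on a network~\cite{shangguan} and the solution of uncorrupted linear systems~\cite{vempala}. We know of no earlier threshold that relates redundancy to the overlap of interest sets. Several of our tools are standard. The message schedule is that of the junction tree algorithm~\cite{aji}, and computing modulo a random prime is used, for example, in~\cite{vempala}. Reductions from set disjointness~\cite{ks,razborov} are a common source of network lower bounds~\cite{dassarma}. Our treatment of the null space condition uses the sunflower lemma~\cite{erdos} and a packing argument from~\cite{danzer,linial}.

Section~\ref{sec:background} sets up the model. Section~\ref{sec:algorithm} gives the algorithm and the main results, and Section~\ref{sec:analysis} analyzes the algorithm. Section~\ref{sec:examples} constructs the hard examples, and Section~\ref{sec:conclusion} concludes. The appendix proves the lemmas.

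\textit{Notation}: For a vector $v$, $[v]_i$ is its $i$th entry, $\supp v$ is the set of its nonzero entries, and $\|v\|_0=|\supp v|$. For an index set $\mathcal X$, $v_{\mathcal X}$ is the restriction of $v$ to $\mathcal X$, and $\cH_{\mathcal X}$ consists of the rows of the matrix $\cH$ indexed by $\mathcal X$. The affine hull of a set $\cF$ is $\aff\cF$, and $\dim\cF$ is the dimension of that hull. In a graph $G$, $\Omega_n$ is the set of neighbors of $n$ and $\diam(G)$ is the diameter. For a prime $q$, $\F_q$ denotes the integers modulo $q$.

\section{Background}\label{sec:background}
We use the measurement model of~\cite{source}. There are $N\geq2$ agents and an unknown field $\theta^*\in\R^M$. Agent $n$ reads
\begin{equation}
y_n=H_n\theta^*+a_n .
\end{equation}
Stacking all $P$ scalar measurements gives $\mathbf y=\cH\theta^*+\mathbf a$. The attack $\mathbf a$ is arbitrary, except that the compromised set $\cA=\supp\mathbf a$ has at most $s$ elements. Its complement is $\cN$. Throughout the paper,
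\begin{equation}
r=\lfloor s/2\rfloor,\qquad d=\min_{v\neq0}\|\cH v\|_0 .
\end{equation}
We call $d$ the \emph{redundancy}. The readings determine $\theta^*$ under every such attack if and only if $d>2s$, a property known as $2s$-sparse observability~\cite{fawzi,shoukry}.

Agent $n$ must recover $\theta^*_{\cI_n}$, where $\cI_n\subseteq\{1,\dots,M\}$ is its interest set. As in~\cite{source}, $\cI_n$ contains the indices of all nonzero columns of $H_n$, so we may apply $H_n$ to vectors indexed by $\cI_n$. Also as in~\cite{source}, the agents interested in any one component induce a nonempty connected subgraph of the communication network $G$. We take $G$ to be a tree. For an integer $k\geq1$, the \emph{overlap} is at most $k$ if
\begin{equation}
|\cI_n\cap\cI_l|\leq k\qquad\text{for every link }\{n,l\}.
\end{equation}

With the rows of $\cH$ scaled to unit length, the resilience condition of~\cite{source} is
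\begin{equation}\label{eq:spectral}
\lambda_{\min}(\cH_\cN^\top\cH_\cN)>\Delta_\cA,\qquad \Delta_\cA=\max_{\|z\|_\infty\leq1}\|\cH_\cA^\top z\|_2 .
\end{equation}
If it holds for all sets $\cA$ of size at most $s$, then so does the null space condition of~\cite{fawzi,roy}:
\begin{equation}\label{eq:nsp}
\|\cH_\cA v\|_1<\|\cH_\cN v\|_1\qquad\text{for all }v\neq0\text{ and all }|\cA|\leq s.
\end{equation}
Indeed, $\|\cH_\cA v\|_1\leq\Delta_\cA\|v\|_2<\|\cH_\cN v\|_2^2/\|v\|_2\leq\|\cH_\cN v\|_1$, where the last step uses $\|\cH v\|_\infty\leq\|v\|_2$. An agent can rescale its own rows and readings, so we do not otherwise normalize the rows.

To count bits, we use \emph{integer instances with bound $B$}, in which the entries of $\cH$ and $\theta^*$ are integers of magnitude at most $B$. The attack may still be any real vector with at most $s$ nonzero entries. Every agent knows $G$, the interest sets, and common bounds on the parameters above. Of the matrices and readings, agent $n$ knows only $H_n$ and $y_n$. Agents follow the protocol, have unlimited local computation, and may share random bits that are independent of the instance.

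Agents act at the start and when a message arrives, and outputs are read once no message is in transit. Messages are nonempty bit strings and may be delayed, so silence carries no information. The \emph{load} of an algorithm is the worst-case number of bits that cross a single link during the whole run. For example, an iterative algorithm that sends $b$ bits each way on every link for $t$ iterations has load $2bt$.

\section{Resilient Field Recovery on Trees}\label{sec:algorithm}
Every link has a side that contains at most $r$ compromised measurements. The algorithm therefore describes, for each side of each link, only the explanations of the data that blame at most $r$ measurements.

\subsection{Algorithm Description}\label{sec:description}
Agent $n$ sends each neighbor $l$ one \emph{summary} $\cM_{n\to l}$. This is an affine space, possibly empty, of pairs $(z,f)$. The vector $z$ assigns values to the components in $\cI_n\cap\cI_l$, and $f$ assigns residuals to some of the measurements on $n$'s side of the link. For $J\subseteq\Omega_n$, an \emph{explanation at $n$ using $J$} is a tuple $(x_n,(f_j)_{j\in J})$, with $x_n$ indexed by $\cI_n$, such that
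\begin{equation}
\big((x_n)_{\cI_j\cap\cI_n},\,f_j\big)\in\cM_{j\to n}\qquad\text{for all }j\in J.
\end{equation}
Its \emph{residual} is the concatenation of $y_n-H_nx_n$ and the vectors $f_j$. Its \emph{cost} is the number of nonzero entries of the residual.

\smallskip
\noindent\textbf{Step 1 -- Summary}: Once agent $n$ has the summaries of all neighbors other than $l$, it forms all explanations using $\Omega_n\setminus\{l\}$ of cost at most $r$. It deletes every residual coordinate that is zero in all of them. It then sends $l$ the affine hull $\cM_{n\to l}$ of the pairs formed by $(x_n)_{\cI_n\cap\cI_l}$ and the remaining residual.

\smallskip
\noindent\textbf{Step 2 -- Decision}: Once agent $n$ has the summaries of all its neighbors, it looks for an explanation using $\Omega_n$ of cost at most $s$. If there is one, it outputs the corresponding $x_n$.

\smallskip
\noindent\textbf{Step 3 -- Propagation}: When an agent first outputs, it sends each neighbor the values of their shared components. Suppose agent $n$ has finished Step 2 without output and has received values $z$ from $l$. It looks for an explanation using $\Omega_n\setminus\{l\}$ of cost at most $r$ with $(x_n)_{\cI_n\cap\cI_l}=z$. If there is one, it outputs $x_n$.

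\smallskip
The explanations of bounded cost form a finite union of affine spaces, one for each set of coordinates allowed to be nonzero. Each step thus amounts to solving finitely many linear systems. The size of a summary is governed by the number of coordinates that survive the deletion in Step 1.

\subsection{Main Results: The Communication Threshold}
\begin{theorem}\label{thm:upper}
Let $G$ be a tree with overlap at most $k$, let $|\cA|\leq s$, and let $d>2s$. Suppose that one of the following conditions holds, and define $\sigma$ accordingly.
\begin{enumerate}
\item[(i)] $d>(k+1)r$ and $|\cI_n|\leq w$ for all $n$. Put $\sigma=(k+1)r^2\big((w+1)r+1\big)^w$.
\item[(ii)] $d>(k+2)r$. Put $\sigma=(k+1)r$.
\item[(iii)] Condition~\eqref{eq:nsp} holds after some positive scaling of the rows. Put $\sigma=(r+1)!\,2^{(k+1)r}$.
\end{enumerate}
Then, in exact arithmetic, every agent $n$ outputs $\theta^*_{\cI_n}$ within $2\diam(G)$ rounds, and each link carries $O((k+\sigma)^2)$ real numbers in total. On integer instances with bound $B$, for any $0<\delta<1$, a randomized version gives all agents their exact values with probability at least $1-\delta$ and has load
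\begin{equation}\label{eq:load}
O\Big((k+\sigma)^2\big((s+1)\log(NP)+\log(B/\delta)\big)\Big).
\end{equation}
\end{theorem}

In each case $\sigma$ is independent of the size of the field and of the network. Case (iii) covers every tree model that satisfies~\eqref{eq:spectral} for all $|\cA|\leq s$. Cases (i) and (ii) can hold when~\eqref{eq:spectral} certifies no attack at all. On a path, for instance, let agent $1$ measure $[\theta^*]_1$ and agent $n\geq2$ measure $[\theta^*]_n-[\theta^*]_{n-1}$, each $d$ times. The all-ones vector shows that the left side of~\eqref{eq:spectral} is at most $d/N$, while $\Delta_\cA\geq1$ for nonempty $\cA$. Hence~\eqref{eq:spectral} fails for every nonempty $\cA$ once $N\geq d$. Here $k=1$, so case (ii) applies to every $s<d/2$.

The next theorem shows that the strict inequalities in (i) and (ii) cannot be weakened.

\begin{theorem}\label{thm:lower}
\emph{(a)} Suppose $(k+1)r>2s$. For every $N=2^{\eta+2}-2$ with integer $\eta\geq1$, there is a family of integer instances with bound $B\leq N^{2k}$, on one tree with one choice of interest sets, such that:
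\begin{itemize}
\item the tree has $N$ agents, maximum degree $3$ and diameter $2\eta+1$;
\item the overlap is at most $k$, and each agent has $|\cI_n|\leq3k$ and at most $(k+1)^2r$ measurements;
\item every instance has $d\geq(k+1)r$, $|\cA|\leq s$ and $\theta^*\in[0,B]^M$.
\end{itemize}
Suppose that, on each of these instances, with probability at least $2/3$, an algorithm gives every agent all its components with error less than $B/2$. Then its load is $\Omega(N)$, with an absolute implied constant.

\emph{(b)} Suppose $(k+2)r>2s$. For infinitely many $M$, there is a family of two-agent integer instances with overlap $k$, $d\geq(k+2)r$, $|\cA|\leq s$, $P\leq(k+2)^2rM$, bound $B\leq M^{2k+2}$ and $\theta^*\in[0,B]^M$, on which the same accuracy requires load $\Omega(M/k)$.
\end{theorem}

The accuracy demanded in Theorem~\ref{thm:lower} is very weak, since the constant estimate $B/2$ has error at most $B/2$ and needs no communication. In (a), sending all matrices and readings to a fusion center has load $O(N\log N)$ for fixed $k$ and $s$, so no algorithm improves on it by more than a logarithmic factor. An iterative method that exchanges $O(\log N)$-bit states needs $\Omega(N/\log N)$ iterations, although the diameter is $O(\log N)$.

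Theorem~\ref{thm:upper}(i) and Theorem~\ref{thm:lower}(a) together give the threshold.

\begin{corollary}\label{cor:threshold}
Fix integers $k\geq1$, $w\geq3k$, $s\geq0$ and $d_0>2s$. Consider all integer instances on trees with overlap at most $k$, interest sets of size at most $w$, $d\geq d_0$, $|\cA|\leq s$ and $P,B\leq N^{2k}$. The least load needed for exact recovery with probability at least $2/3$ is $O(\log N)$ if $d_0>(k+1)\lfloor s/2\rfloor$. Otherwise it is $\Omega(N)$ along an infinite sequence of $N$.
\end{corollary}

In this setting, the largest number of attacks that can be tolerated with load $o(N)$ is
\begin{equation}
s^*=\min\left\{\left\lfloor\frac{d_0-1}{2}\right\rfloor,\ 2\left\lfloor\frac{d_0-1}{k+1}\right\rfloor+1\right\}.
\end{equation}
For $k\leq3$ this is the centralized limit, because $(k+1)r\leq2s$. For every $k\geq4$ there is already a loss at $d_0=5$ and $s=2$. With $k=9$ and $d_0=101$, a fusion center tolerates $50$ attacks, whereas $s^*=21$.

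\section{Performance Analysis}\label{sec:analysis}
We prove Theorem~\ref{thm:upper} in three steps. We first identify the summaries and show that the outputs are correct. We then bound the number of residual coordinates in a summary. Finally, we pass from real numbers to bits.

Deleting a link $\{n,l\}$ splits the tree in two. The part containing $n$ is the \emph{branch} $U=U_{n\to l}$. Its \emph{boundary} is $\partial U=\cI_n\cap\cI_l$, and $\cI_U$ is the union of the interest sets of its agents. Let $H_U$ and $y_U$ stack the matrices and readings of these agents. For $x$ indexed by $\cI_U$, put $\rho_U(x)=y_U-H_Ux$, and define
\begin{equation}
\cL_U=\{x:\|\rho_U(x)\|_0\leq r\},\qquad \Sigma_U=\bigcup_{x\in\cL_U}\supp\rho_U(x).
\end{equation}
We call $\cL_U$ the \emph{list} of the branch and the measurements in $\Sigma_U$ its \emph{suspects}.

\begin{lemma}\label{lem:correct}
Let all data and arithmetic be over $\R$ or over $\F_q$, with $d$ computed over the same scalars. Suppose $d>2s$ and $|\cA|\leq s$. For every branch $U=U_{n\to l}$,
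\begin{equation}\label{eq:summary}
\cM_{n\to l}=\aff\big\{\big(x_{\partial U},\,\rho_U(x)_{\Sigma_U}\big):x\in\cL_U\big\}.
\end{equation}
Every agent $n$ outputs $\theta^*_{\cI_n}$ within $2\diam(G)$ rounds.
\end{lemma}

By Lemma~\ref{lem:correct}, the algorithm is correct up to the centralized limit. The additional conditions in Theorem~\ref{thm:upper} serve only to keep the summaries short.

\begin{lemma}\label{lem:suspects}
Over $\R$, under any one of the conditions (i)--(iii) of Theorem~\ref{thm:upper}, we have $|\Sigma_U|\leq\sigma$ for every branch $U$ and every vector of readings $\mathbf y$.
\end{lemma}

Case (ii) of Lemma~\ref{lem:suspects} is a dimension count at the boundary of $U$. Case (i) saves a further $r$ units of redundancy by using the links inside $U$ as well.

Eliminating the components inside a branch can produce very long rational numbers. We avoid them by computing modulo a prime.

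\begin{lemma}\label{lem:prime}
Consider an integer instance with bound $B$ and $d>2s$ whose readings are integers of magnitude at most $PB^2$. For all but at most
\[
R=8NP(P+1)^{2s}\log_2(2PB)
\]
primes $q$, the instance reduced modulo $q$ has redundancy greater than $2s$ and has the same sets $\Sigma_U$ as over $\R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:correct} and~\ref{lem:suspects}, the outputs are correct and each summary is an affine space in at most $k+\sigma$ coordinates. It can be sent as at most $k+\sigma+1$ points that span it. The identities of the suspects are never needed. Step 3 adds at most $k$ numbers in each direction. This proves the statement in exact arithmetic.

Now consider an integer instance. Since $d>0$, we have $M\leq P$, so every uncompromised reading is an integer of magnitude at most $PB^2$. Each agent replaces any reading that is not of this form by $0$, which does not enlarge $\cA$. The agents draw $q$ uniformly from the first $\lceil R/\delta\rceil$ primes greater than $2B$ and run the algorithm over $\F_q$. An agent stops if it would have to send more than $\sigma$ residual coordinates. Any common upper bound on $P$ may replace $P$ in these rules.

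By Lemmas~\ref{lem:correct}--\ref{lem:prime}, with probability at least $1-\delta$, no agent stops and every agent obtains its components modulo $q$. Since $q>2B$, this determines them. The $j$th prime is $O(j^2)$, so $\log q=O((s+1)\log(NP)+\log(B/\delta))$. This gives~\eqref{eq:load}.
\end{proof}

\section{Examples at the Threshold}\label{sec:examples}
We now prove Theorem~\ref{thm:lower}. The network has two halves, and each half has many equally cheap explanations of its own readings. Exactly one of these explanations is compatible with one from the other half, and the agents must find it.

Suppose $(k+1)r>2s$, which forces $r\geq1$ and $k\geq4$. Put
\[
D=(k+1)r,\qquad K=2\cdot3^k,\qquad B=K^\eta,\qquad g(t)=(1,t,\dots,t^{k-1})^\top .
\]
Since $K\leq4^k$, we have $B\leq N^{2k}$. We index the entries of vectors in $\R^k$ by $0,\dots,k-1$. The binomial theorem gives nonnegative integer matrices $T_0$ and $T_1$ with
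\begin{equation}\label{eq:pascal}
g(2t+b)=T_b\,g(t),\qquad b\in\{0,1\}.
\end{equation}
Row $i$ of $T_b$ has sum $(2+b)^i\leq3^i$.

Take two complete binary trees of depth $\eta$ and join their roots by a \emph{central link}. Each agent $n$ owns a block $u_n\in\R^k$ of field components. The blocks are disjoint, except that entries $1,\dots,k-1$ of the two root blocks are the same components. An agent is interested in its own block and in the blocks of its children $n0$ and $n1$, if it has children. The central link has overlap $k-1$, and every other link has overlap $k$. Each component interests one agent or two adjacent agents.

In each half, label the leaf reached from the root by the steps $b_0,\dots,b_{\eta-1}$ with $i=\sum_jb_j2^j$. Choose sets $S,S'\subseteq\{0,\dots,2^\eta-1\}$. A leaf is \emph{weak} if it lies in the first half with label in $S$, or in the second half with label in $S'$. The measurements and their readings are as follows.
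\begin{enumerate}
\item Each agent $n$ that is not a leaf measures each entry of $Ku_n-T_0u_{n0}-T_1u_{n1}$ exactly $D$ times and reads $0$.
\item Each root $n$ also measures $[u_n]_0$ exactly $D$ times and reads $1$.
\item Each leaf $n$ measures each of $[u_n]_1,\dots,[u_n]_{k-1}$ exactly $D$ times and reads $0$.
\item Each leaf $n$ measures $[u_n]_0$, $r$ times if it is weak and $D$ times otherwise, and reads $0$.
\end{enumerate}
Each agent has at most $(k+1)D$ measurements, and all coefficients have magnitude at most $K\leq B$. The only private information is one bit at each leaf, which says whether that leaf is weak.

\begin{lemma}\label{lem:example}
If $S\cap S'=\{i^*\}$, then $d\geq D$. Moreover, the readings arise from an attack on $2r\leq s$ measurements of an integer field $\theta^*\in[0,B]^M$. In this field, $[u_n]_0=B$ at the two leaves labeled $i^*$ and $[u_n]_0=0$ at all other leaves.
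\end{lemma}

We use the lower bound for unique disjointness~\cite{ks,razborov}. Alice holds a subset $S$ and Bob a subset $S'$ of an $m$-element set, with the promise $|S\cap S'|\leq1$. Any protocol with shared randomness that decides whether $S\cap S'$ is empty, with error probability at most $1/3$ on every such input, exchanges $\Omega(m)$ bits in the worst case.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), take the instances with $|S\cap S'|=1$. The construction and Lemma~\ref{lem:example} give the listed properties. Consider an algorithm with the stated accuracy and with load $\Lambda$ on this family.

Given an input to unique disjointness with $m=2^\eta$, Alice builds the first half from $S$ and Bob builds the second half from $S'$. They take turns. In a turn, a player runs his or her half until no message is in transit inside it, and then forwards all messages addressed across the central link. They stop when a turn other than the first has nothing to forward. If any link would carry more than $\Lambda$ bits, or an agent's next action is undefined, they abort and answer ``disjoint''. Messages are nonempty, so the simulation ends and costs $O(\Lambda+1)$ bits, including delimiters.

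Alice then looks for a label $i\in S$ whose leaf $n$ estimates $[u_n]_0$ to be greater than $B/2$. If there is one, she sends the smallest such label to Bob. They answer ``intersecting'' exactly when she finds a label and it lies in $S'$.

If $S$ and $S'$ are disjoint, the answer is always correct. If $S\cap S'=\{i^*\}$, the simulation is a run on an instance of the family, so it does not abort. With probability at least $2/3$ all errors are less than $B/2$, and then Alice sends $i^*$ by Lemma~\ref{lem:example}. The protocol uses $O(\Lambda+\eta)$ bits. Hence $\Lambda=\Omega(2^\eta)=\Omega(N)$.

For (b), carry out the construction with $k+1$ in place of $k$, and merge each half into a single agent. The two agents share $k$ components and $d\geq(k+2)r$. With $N=2^{\eta+2}-2$, the field has $M=(k+1)N-k\geq N$ components, which gives the bounds on $P$ and $B$. The same reduction yields $\Lambda=\Omega(2^\eta)=\Omega(M/k)$.
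\end{proof}

The examples also show the role of three features of the model.

\emph{Local knowledge.} An agent that knew all of $\cH$ could read off $i^*$, so the lower bound depends on each agent knowing only its own matrix. Very little uncertainty is needed. The model with no weak leaves may be public, and a weak leaf may be one that knows that $D-r$ of its sensors are switched off.

\emph{Word length.} For an integer field in $[0,B]^M$, the junction tree algorithm~\cite{aji} can tabulate the least number of blamed measurements, capped at $s+1$, for each of the at most $(B+1)^k$ boundary values. For fixed $k$ and $s$, a linear lower bound therefore requires field values of $\Omega(\log N)$ bits. The examples use $O(\log N)$ bits.

\emph{Cycles.} Take $s=2$ and any fixed $k\geq4$. Give each distinct row of $\cH$, with its copies, to a new agent interested in the support of that row. Add one agent without measurements for each component, interested only in that component and joined to the row agents that involve it. Every link of this network has overlap $1$, the redundancy is at least $k+1$, and the halves are separated by $k-1$ links. The same reduction gives a load linear in the number of agents. Thus, once cycles are allowed, no fixed redundancy guarantees sublinear load against two attacks, even with overlap $1$.

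\section{Conclusion}\label{sec:conclusion}
We determined how much redundancy resilient field recovery needs in order to keep link traffic small, on trees whose agents know only their own measurement matrices. For bounded interest sets, integer data of polynomial size and $d>2s$, the worst-case load drops from linear to logarithmic when the guaranteed redundancy exceeds $(k+1)\lfloor s/2\rfloor$. Consequently, for overlap $k\geq4$, no algorithm with sublinear load can replace the condition of~\cite{source} by $2s$-sparse observability. The lower bound is a worst-case statement, and particular models, such as those satisfying~\eqref{eq:nsp}, remain easy below the threshold. Our algorithm uses noiseless readings and a known bound $s$. We leave open the corresponding thresholds for noisy measurements and for general networks.

\appendix
\section{Proof of Lemmas 1--4}

\subsection{Intermediate Results}
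The agents interested in a component form a subtree. Therefore a component that interests an agent inside a branch $W$ and an agent outside it lies in $\partial W$. We call this the \emph{separation property}. It implies that, if a vector $v$ indexed by $\cI_W$ vanishes on $\partial W$, then its extension $\tilde v$ by zeros satisfies
\begin{equation}\label{eq:extension}
\cH\tilde v=H_Wv\ \text{ on the measurements of }W,\qquad \cH\tilde v=0\ \text{ on all others}.
\end{equation}

\begin{lemma}\label{lem:basic}
Over $\R$ or $\F_q$, the following hold for every branch $W$.
\begin{enumerate}
\item[(a)] If $v$ is indexed by $\cI_W$, $v_{\partial W}=0$ and $\|H_Wv\|_0<d$, then $v=0$.
\item[(b)] If $x^1,\dots,x^{k+2}$ are affinely independent vectors indexed by $\cI_W$, then $\big|\bigcup_i\supp\rho_W(x^i)\big|\geq d$.
\item[(c)] If $\cF\subseteq\cL_W$ and $\dim\cF\leq j$, then one set of at most $(j+1)r$ measurements contains $\supp\rho_W(x)$ for all $x\in\aff\cF$.
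\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from~\eqref{eq:extension} and the definition of $d$.

For (b), the conditions $\sum_i\lambda_i=0$ and $\sum_i\lambda_ix^i_{\partial W}=0$ are at most $k+1$ homogeneous equations in $k+2$ unknowns. Take a nonzero solution. By affine independence, $v=\sum_i\lambda_ix^i$ is nonzero. By (a), the vector $H_Wv=-\sum_i\lambda_i\rho_W(x^i)$ has at least $d$ nonzero entries.

For (c), choose at most $j+1$ members of $\cF$ that span $\aff\cF$. The map $\rho_W$ is affine, so the union of their residual supports has the required property.
\end{proof}

Distinct sets form a \emph{sunflower} if all their pairwise intersections equal one set $C$. The parts outside $C$ are its \emph{petals}.

\begin{lemma}[Erd\H{o}s and Rado~\cite{erdos}]\label{lem:sunflower}
For integers $j,t\geq1$, every family of more than $j!\,t^j$ sets of size $j$ contains a sunflower of $t+1$ sets.
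\end{lemma}

\subsection{Proof of Lemma~\ref{lem:correct}}
\begin{proof}
Fix an agent $n$ and a set $J\subseteq\Omega_n$, and suppose~\eqref{eq:summary} holds for the branches $U_j=U_{j\to n}$ with $j\in J$. We make two observations.

First, every explanation at $n$ using $J$ extends to a vector on $\cI_n\cup\bigcup_{j\in J}\cI_{U_j}$ with the same residual, padded with zeros. Indeed, by~\eqref{eq:summary}, each point of $\cM_{j\to n}$ equals $(x^j_{\partial U_j},\rho_{U_j}(x^j)_{\Sigma_{U_j}})$ for some $x^j\in\aff\cL_{U_j}$, and $\rho_{U_j}(x^j)$ vanishes outside $\Sigma_{U_j}$. By the separation property, $x_n$ and the vectors $x^j$ agree wherever two of them are defined, so they combine into one vector.

Second, take a vector on this union whose restriction to each $\cI_{U_j}$ lies in $\cL_{U_j}$. By~\eqref{eq:summary}, it gives an explanation with the same nonzero residual entries.

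We now prove~\eqref{eq:summary} by induction on the size of $U=U_{n\to l}$. Take $J=\Omega_n\setminus\{l\}$, which is empty in the base case. A member of $\cL_U$ restricts to a member of each $\cL_{U_j}$. By the two observations, the explanations of cost at most $r$ and the members of $\cL_U$ yield the same pairs of boundary values and residuals. So Step 1 retains exactly the coordinates $\Sigma_U$ and sends~\eqref{eq:summary}.

Next we show that every output is correct. An explanation found in Step 2 extends to a whole field $x$ with $\|\mathbf y-\cH x\|_0\leq s$. Then $\|\cH(x-\theta^*)\|_0\leq2s<d$, so $x=\theta^*$. In Step 3, the received values are correct by induction on the order of the outputs. The explanation found therefore extends to some $x\in\cL_U$, where $U=U_{n\to l}$, that agrees with $\theta^*$ on $\partial U$. Since $\|H_U(x-\theta^*_{\cI_U})\|_0\leq r+s<d$, Lemma~\ref{lem:basic}(a) gives $x=\theta^*_{\cI_U}$.

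It remains to show that every agent outputs. Direct a link from $l$ to $n$ if $U_{n\to l}$ contains more than $r$ compromised measurements. Since $2(r+1)>s$, no link is directed both ways. There are only $N-1$ links, so some agent $c$ has no outgoing link. Root the tree at $c$. For every agent $n\neq c$ with parent $l$, the branch $U_{n\to l}$ then contains at most $r$ compromised measurements, so the restriction of $\theta^*$ belongs to its list. By the second observation, $c$ outputs in Step 2, and every other agent outputs at the latest when it processes the values from its parent.

All summaries arrive within $\diam(G)$ rounds, and propagation from $c$ takes at most $\diam(G)$ more.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:suspects}}
If $r=0$ or $\cL_U$ is empty, then $\Sigma_U$ is empty. We assume otherwise and begin with the simplest case.

\begin{proof}[Proof under condition (ii)]
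The residual supports of any $k+2$ members of $\cL_U$ cover at most $(k+2)r<d$ measurements. By Lemma~\ref{lem:basic}(b), $\dim\cL_U\leq k$. Lemma~\ref{lem:basic}(c) then gives $|\Sigma_U|\leq(k+1)r$.
\end{proof}

\begin{proof}[Proof under condition (i)]
Put $Z=((w+1)r+1)^w$. The \emph{core} of a nonempty family $\cF\subseteq\cL_U$ is $C(\cF)=\bigcap_{x\in\cF}\supp\rho_U(x)$. We prove the following claim.

\smallskip
\noindent\emph{Claim. If $\cF\subseteq\cL_U$ and $\dim\cF>k$, then $\cF$ can be partitioned into at most $Z$ nonempty classes such that every class has a strictly larger core than $\cF$ and at most one class has dimension greater than $k$.}

\smallskip
Given the claim, start with $\cL_U$ and repeatedly split the one class of dimension greater than $k$, as long as there is one. A core has at most $r$ elements, so there are at most $r$ splits. We end with at most $rZ$ classes, each of dimension at most $k$. Lemma~\ref{lem:basic}(c) gives $|\Sigma_U|\leq rZ\cdot(k+1)r=\sigma$.

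We now prove the claim. For a branch $W\subseteq U$, let $\cF|_W\subseteq\cL_W$ be the set of restrictions of the members of $\cF$ to $\cI_W$. Choose a branch $W=U_{n\to l}\subseteq U$, minimal under inclusion, with $\dim\cF|_W>k$. Such a branch exists because $U$ has this property. Partition $\cF$ according to the support of the residual on the measurements of $W$. Write $\cF_Q$ for the class in which this support is $Q$.

\emph{There are at most $Z$ classes.} Let $v$ be a difference of two points of $\aff(\cF|_W)$, and suppose $v$ vanishes on $\cI_n$. Consider $W'=U_{j\to n}$ for any $j\in\Omega_n\setminus\{l\}$. By minimality, $\dim\cF|_{W'}\leq k$, so Lemma~\ref{lem:basic}(c) gives
\[
\|H_{W'}v_{\cI_{W'}}\|_0\leq(k+1)r<d.
\]
Since $\partial W'\subseteq\cI_n$, Lemma~\ref{lem:basic}(a) gives $v_{\cI_{W'}}=0$. Hence $v=0$. Restriction to $\cI_n$ is therefore injective on $\aff(\cF|_W)$, and $\dim\cF|_W\leq w$.

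By Lemma~\ref{lem:basic}(c), at most $(w+1)r$ entries of $\rho_W$ are not identically zero on $\aff(\cF|_W)$. These entries are affine functions on that space. Those that vanish at a given point define a nonempty affine subspace, and at most $w$ of them suffice to define it. This subspace determines the residual support at the point, because an entry vanishes at the point exactly when it vanishes on the whole subspace. So there are at most $((w+1)r+1)^w=Z$ supports.

\emph{Every class has a larger core.} The core of $\cF_Q$ contains $C(\cF)\cup Q$, so it is enough to show that $Q\not\subseteq C(\cF)$. Take the restriction to $\cI_W$ of a member of $\cF_Q$, and extend it to $k+2$ affinely independent points of $\cF|_W$. If $Q\subseteq C(\cF)$, then the residual support of the first point is contained in that of each other point. The $k+2$ supports then cover at most $(k+1)r<d$ measurements, contrary to Lemma~\ref{lem:basic}(b) for $W$.

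\emph{At most one class has dimension greater than $k$.} Suppose $\dim\cF_Q>k$, and take $k+2$ affinely independent members of $\cF_Q$. Their residual supports in $U$ all contain $Q$. Lemma~\ref{lem:basic}(b) for $U$ gives
\[
(k+1)r<d\leq|Q|+(k+2)(r-|Q|),
\]
so $|Q|<r/(k+1)\leq r/2$. Now suppose that two classes $\cF_Q$ and $\cF_{Q'}$ both have dimension greater than $k$. Take one member of each. Their restrictions to $\cI_W$ are distinct because $Q\neq Q'$, so they extend to $k+2$ affinely independent points of $\cF|_W$. The residual supports of these points cover at most $|Q|+|Q'|+kr<(k+1)r<d$ measurements. This again contradicts Lemma~\ref{lem:basic}(b) for $W$, and the claim follows.
\end{proof}

\begin{proof}[Proof under condition (iii)]
Scaling rows together with their readings does not change $\cL_U$ or $\Sigma_U$, so we may assume that~\eqref{eq:nsp} holds for $\cH$ itself. Let $x^1,\dots,x^t\in\cL_U$, with $t\geq2$, have residual supports of equal size that form a sunflower. Write these supports as $C\cup Q_i$, with disjoint nonempty petals $Q_i$. We show that $t\leq2^{k+1}$.

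Put $\mu_i=\|\rho_U(x^i)_{Q_i}\|_1>0$ and $b_i=\mu_i^{-1}(1,x^i_{\partial U})$. The vectors $b_i$ span a space $E$ of dimension at most $k+1$. Suppose $\sum_i\lambda_ib_i=0$. Then $v=\sum_i\lambda_i\mu_i^{-1}x^i$ vanishes on $\partial U$, and
\[
H_Uv=-\sum_i\lambda_i\mu_i^{-1}\rho_U(x^i).
\]
This vector has $\ell_1$ norm $|\lambda_i|$ on $Q_i$ and vanishes outside $C\cup\bigcup_iQ_i$. For $i\neq j$, the set $C\cup Q_i\cup Q_j$ has at most $2r\leq s$ elements. Applying~\eqref{eq:nsp} to this set and using~\eqref{eq:extension}, we obtain
\begin{equation}\label{eq:neighborly}
|\lambda_i|+|\lambda_j|\leq\sum_{m\neq i,j}|\lambda_m| .
\end{equation}
If $v=0$, then all $\lambda_m$ vanish and~\eqref{eq:neighborly} still holds.

Give $E$ the norm $\|z\|_E=\min\{\|\nu\|_1:z=\sum_m\nu_mb_m\}$. Then $\|b_i\|_E\leq1$. If $b_i-b_j=\sum_m\nu_mb_m$ with $i\neq j$, then~\eqref{eq:neighborly} gives
\[
2-|\nu_i|-|\nu_j|\leq|\nu_i-1|+|\nu_j+1|\leq\sum_{m\neq i,j}|\nu_m| .
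\]
Hence $\|b_i-b_j\|_E\geq2$. The open unit balls centered at $b_1,\dots,b_t$ are therefore disjoint, and they lie in the ball of radius $2$ about the origin. Comparing volumes in $E$ gives $t\leq2^{k+1}$.

By Lemma~\ref{lem:sunflower}, the members of $\cL_U$ have at most $j!\,2^{(k+1)j}$ distinct residual supports of size $j$. Therefore
\[
|\Sigma_U|\leq\sum_{j=1}^r j\cdot j!\,2^{(k+1)j}\leq(r+1)!\,2^{(k+1)r}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prime}}
\begin{proof}
Consider the matrices obtained from $\cH$ by deleting at most $2s$ rows. Consider also, for each of the $2(N-1)$ branches $U$, the matrices obtained from $H_U$ or $[\,H_U\ \ y_U\,]$ by deleting at most $r$ rows. In all, there are at most $4N(P+1)^{2s}$ matrices. Each has at most $P$ rows and integer entries of magnitude at most $PB^2$.

In each nonzero matrix, fix a nonzero minor of maximal order. Its magnitude is at most $(PB)^{2P}$, so it has at most $2P\log_2(PB)$ prime divisors. Thus, for all but at most $R$ primes $q$, every one of these matrices has the same rank over $\F_q$ as over $\R$.

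Fix such a prime. Redundancy greater than $2s$ means that $\cH$ has full column rank after any $2s$ rows are deleted, so this property is preserved. A measurement $p$ lies in $\Sigma_U$ exactly when there is a set $\mathcal X\ni p$ of at most $r$ measurements of $U$ such that the equations of $H_Ux=y_U$ outside $\mathcal X$ are consistent and do not imply equation $p$. They are consistent exactly when $H_U$ and $[\,H_U\ \ y_U\,]$ have equal rank after $\mathcal X$ is deleted. In that case, they fail to imply equation $p$ exactly when restoring row $p$ increases the rank of the augmented matrix. All these ranks are preserved, so $\Sigma_U$ is preserved.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:example}}
\begin{proof}
Consider a field on which all measurements of types 1 and 3 vanish. In the first half, let $\xi_i$ be entry $0$ of the block of leaf $i$, so that this block equals $\xi_ig(0)$. Define $\xi'_i$ in the same way in the second half. The relations of type 1 determine all other blocks from the leaves. By~\eqref{eq:pascal}, $T_{b_0}\cdots T_{b_{\eta-1}}g(0)=g(\sum_jb_j2^j)$. The two root blocks are therefore
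\begin{equation}\label{eq:roots}
B^{-1}\sum_i\xi_i\,g(i)\qquad\text{and}\qquad B^{-1}\sum_i\xi'_i\,g(i).
\end{equation}

To bound the redundancy, let $\|\cH v\|_0<D$. Every row that is repeated $D$ times vanishes on $v$. Hence~\eqref{eq:roots} applies to $v$, the vector $\xi$ is supported on $S$, and $\xi'$ is supported on $S'$. Each nonzero entry of $\xi$ or $\xi'$ contributes $r$ nonzero measurements of type 4. Since $D=(k+1)r$, this gives
\[
\|\xi\|_0+\|\xi'\|_0\leq k.
\]
Entry $0$ of each root block vanishes by the measurements of type 2, and the other entries are shared. The root blocks are thus equal, and
\[
\sum_i(\xi_i-\xi_i')\,g(i)=0,\qquad\sum_i\xi_i=0 .
\]
Any $k$ or fewer of the vectors $g(i)$ are linearly independent, by the Vandermonde determinant. Hence $\xi=\xi'$, and this vector is supported on $S\cap S'=\{i^*\}$. Its entries sum to zero, so it is zero. All blocks of $v$ then vanish, which proves $d\geq D$.

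To construct $\theta^*$, give the two leaves labeled $i^*$ the block $Bg(0)$ and all other leaves the zero block. Define the remaining blocks by the relations of type 1. By~\eqref{eq:roots}, both root blocks equal $g(i^*)$. They therefore agree on the shared components, and entry $0$ of each equals $1$. A nonzero block at height $j$ above the leaves has the form $K^{\eta-j}g(t)$ for an integer $0\leq t<2^j$. Since $2^{k-1}\leq K$, its entries are integers in $[0,B]$.

This field agrees with every reading except those of type 4 at the two leaves labeled $i^*$. Both of these leaves are weak, so exactly $2r\leq s$ measurements are compromised.
\end{proof}

\end{document}
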